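# The Gibbs phenomenon and the power of polynomially corrected tests for variance breaks

Claude

*Autonomous unpublished manuscript*

*Abstract:* The CUSUM of squares test can be corrected for smooth variance changes by dividing the squared residuals by a fitted polynomial, whose order is in practice chosen by AIC. We ask whether the resulting test detects a fixed break. The answer depends on the ratio $\lambda$ of the larger to the smaller variance at the break. If $\lambda<12.17\ldots$, the statistic converges in probability to an explicit finite constant, which does not depend on the error law. For a break in the middle of a local subsample, this constant is below the 5% critical value whenever $\lambda\le 6$, so the power tends to zero. At the threshold, the Gibbs undershoot of the fitted variance reaches zero. Above it, for observed errors and outside a discrete set of ratios, the statistic grows like $\log n$, and we obtain its limit law. BIC and restricted order searches are also covered.

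*Keywords:* Variance breaks; CUSUM test; Order selection; Gibbs phenomenon.

## 1 Introduction

The CUSUM of squares tests of Inclán and Tiao (1994) and Sansó et al. (2004) react both to variance breaks and to smooth drifts. One way of separating the two is to compare local variance estimates around each date, as in Bibinger et al. (2017). Ben Hajria, Khardani and Raïssi (2017), hereafter BKR, instead divide each squared residual by a polynomial estimate of the variance before forming the CUSUM. Their theory concerns a fixed polynomial order, and states that a break makes the statistic grow like the square root of the sample length. The test that they simulate and apply, called $Q_{mod}$, selects the order by AIC. They report a low power, which they regard as the cost of controlling the level.

This paper asks whether $Q_{mod}$ is consistent. Two effects compete. First, a break leads AIC to raise the order, and the polynomial absorbs just enough of the break to keep the statistic bounded. Second, the polynomial undershoots near the break by about 9% of the jump. Since the statistic divides by this polynomial, a large break creates poles, and these make it diverge. We determine the limit in both regimes. In particular, the asymptotic power is zero against every alternative in the Monte Carlo study of BKR, unless the search over orders stops short of the order that AIC prefers.

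Several earlier results are related to ours. MacNeill (1978) found the null limit of partial sums of polynomial regression residuals for a fixed order. Habermann (2021) proved a semicircle law for its variance as the order grows, which is the continuous analogue of the norm asymptotics in Lemma 2 below. Shibata (1981) showed that AIC balances bias and variance in series regression, and van Es (1992) studied the small bandwidths chosen by cross-validation for nonsmooth targets. Proposition 1 is a result of this type. The closest work on power is that of Crainiceanu and Vogelsang (2007), in which a data-driven bandwidth inflates the long-run variance in the denominator of a CUSUM statistic. Here the loss occurs in the numerator. To our knowledge, the finite limit, the threshold and the logarithmic limit law are new.

Section 2 introduces the model and treats breaks below the threshold. Section 3 treats larger breaks. In Section 4 the limit is bounded for the designs of BKR. The proofs are gathered at the end.

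We write $\Rightarrow$ and $\overset{p}{\to}$ for convergence in law and in probability, and $[\cdot]$ for the integer part. "With high probability" means with probability tending to one. The letter $M$ denotes a positive constant that may change from line to line. Finally,
$$\mathrm{Si}(z)=\int_0^z\frac{\sin y}{y}\,dy,\qquad e(z)=\frac12-\frac{\mathrm{Si}(z)}{\pi}.$$

## 2 Inconsistency of the test with a selected polynomial order

Let $n$ be the length of the sample or subsample under study, and let
$$x_t=a_1x_{t-1}+\dots+a_mx_{t-m}+u_t,\qquad u_t=v_t^{1/2}\epsilon_t,\qquad t=1,\dots,n.$$
The residuals $\hat u_t$ are computed from any $\sqrt n$-consistent estimator of $(a_1,\dots,a_m)$. If $m=0$, then $\hat u_t=u_t$.

**Assumption B1: Errors.** The $\epsilon_t$ are i.i.d. with mean zero, unit variance, a continuous density and finite moments of all orders. The autoregression is stable. Its initial values are independent of the $\epsilon_t$ and have bounded moments of every order.

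**Assumption B2: Lipschitz variance with one break.** We have $v_t=v^0_t+\delta\,1_{\{t>k_n\}}\ge 1/M$, where $\delta\ne0$ and $k_n/n\to\tau\in(0,1)$. Moreover $|v^0_{t+1}-v^0_t|\le M/n$, and $\max_t|v^0_t-v^0(t/n)|\to0$ for a continuous function $v^0$.

Put $v(r)=v^0(r)+\delta1_{\{r>\tau\}}$, and let $v_-$ and $v_+$ be its left and right limits at $\tau$. We write
$$\lambda=\frac{\max(v_-,v_+)}{\min(v_-,v_+)},\qquad \kappa=\mathrm{Var}(\epsilon_1^2),\qquad s_\tau=\sqrt{\tau(1-\tau)}.$$
Assumption B2 covers the alternative of BKR on a full sample. It also covers their subsamples, which are centered at the break and form a vanishing fraction of the data. In that case $\tau=1/2$ and $v^0$ is constant. We call this the *subsample design*.

Let $RSS_p$ be the residual sum of squares in the least squares regression of $\hat u_t^2$ on $1,t,\dots,t^p$. The selected order $\hat p$ is the smallest minimizer of
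$$IC(p)=n\log RSS_p+\ell p,\qquad 0\le p\le\bar p_n,$$
where $\ell=2$ (AIC) or $\ell=\log n$ (BIC). BKR do not specify the maximal order. We allow any $\bar p_n\to\infty$ with $\bar p_n=o(n)$. With $\hat v$ the fitted polynomial of order $\hat p$, their statistic is
$$S_n=\frac{\max_k\big|\sum_{t\le k}(Z_t-\bar Z)\big|}{\big(\sum_{t}(Z_t-\bar Z)^2\big)^{1/2}},\qquad Z_t=\frac{\hat u_t^2}{\hat v_t},$$
where $\bar Z$ is the mean of the $Z_t$. The test rejects when $S_n$ exceeds a fixed critical value. At the 5% level BKR use 1.33, and the Brownian bridge quantile is 1.36.

Define
$$D=\ell\int_0^1v^2(r)\,dr-\int_0^1\frac{v^2(r)}{\pi\sqrt{r(1-r)}}\,dr .$$
We assume throughout that B1 and B2 hold and that $D>0$. The last condition holds for BIC when $n$ is large. It holds for AIC in the subsample design, where $D=(v_-^2+v_+^2)/2$.

**Proposition 1.** *Let*
$$p_n^*=\Big(\frac{n\delta^2s_\tau}{\pi\kappa D}\Big)^{1/2},\qquad p_n=\min(p_n^*,\bar p_n).$$
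*Then $\hat p/p_n\overset{p}{\to}1$.*

The fit therefore spreads the break over about $w_n=ns_\tau/p_n$ observations. On this scale it has the Gibbs profile
$$F(z)=\frac{v_-+v_+}{2}+\frac{\delta}{\pi}\,\mathrm{Si}(z).$$
The minimum of $F$ is $\min(v_-,v_+)+|\delta|e(\pi)$, with $e(\pi)\approx-0.0895$. Hence $F$ is positive exactly when
$$\lambda<\lambda_1:=\frac{2\,\mathrm{Si}(\pi)+\pi}{2\,\mathrm{Si}(\pi)-\pi}=12.17\ldots$$
In that case we define the convergent improper integral $H$ and the constant $\Theta>0$ by
$$H(z)=\int_{-\infty}^z\Big(\frac{v_-+\delta1_{\{y>0\}}}{F(y)}-1\Big)dy,\qquad \Theta=\sup_z|H(z)-\tau H(\infty)|.$$

**Proposition 2.** *If $\lambda<\lambda_1$, then $\sqrt{\kappa n}\,S_n/w_n\overset{p}{\to}\Theta$. In particular, for AIC with $\bar p_n\ge p_n^*$,*
$$S_n\overset{p}{\to}\Psi:=\frac{\sqrt{\pi s_\tau D}}{|\delta|}\,\Theta<\infty .$$

Thus the power of the AIC test tends to zero if $\Psi$ is below the critical value, and to one if $\Psi$ is above it. The kurtosis affects the selected order but cancels from $\Psi$.

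With BIC, or with $\bar p_n=o(\sqrt n)$, Proposition 2 gives $S_n\to\infty$ in probability. The rate for unrestricted BIC is only $\sqrt{\log n}$. Since $\Psi>0$, critical values that tend to zero with the order would also restore consistency. We do not study the level of these variants.

## 3 Detection of large breaks through the Gibbs undershoot

When $\lambda>\lambda_1$, the fitted variance becomes negative near the break. The profile $F$ has a double zero exactly when $\lambda$ is one of the numbers
$$\lambda_j=1+1/|e((2j-1)\pi)|,\qquad j\ge1,$$
which increase to infinity. For every other $\lambda>\lambda_1$ it has finitely many zeros $z_1,\dots,z_N$, all simple. Put
$$\beta_i=\frac{\min(v_-,v_+)}{|F'(z_i)|}=\frac{\pi|z_i|}{(\lambda-1)|\sin z_i|},\qquad W_i=\sum_{k\in\mathbb Z}\frac{\epsilon_{i,k}^4}{(k-U_i)^2}.$$
Here the $U_i$ are uniform on $(0,1)$, the $\epsilon_{i,k}$ are copies of $\epsilon_1$, and all these variables are independent.

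**Proposition 3.** *Suppose that $m=0$, $\lambda>\lambda_1$ and $\lambda\notin\{\lambda_2,\lambda_3,\dots\}$. If $\kappa n/w_n^2\to\nu$, then*
$$\frac{S_n}{\log w_n}\Rightarrow\frac{\max_i\beta_i}{\big(\nu+\sum_{i=1}^N\beta_i^2W_i\big)^{1/2}} .$$
*For AIC with $\bar p_n\ge p_n^*$, we have $\nu=\delta^2/(\pi s_\tau D)$ and $\log w_n\sim\frac12\log n$.*

The sequence $n/w_n^2$ is always bounded and the limit is almost surely positive, so the test is consistent against these breaks. The factor $\log w_n$ is a harmonic sum produced by a pole of $1/\hat v$. The variable $U_i$ is the position of that pole between two consecutive dates.

The main difficulty is that changing $\hat p$ by one unit can move a pole by a non-negligible fraction of a time step. We handle this with a perturbation of the data that moves the poles and leaves the criterion exactly unchanged at all competitive orders. Proposition 3 does not cover the ratios $\lambda_j$ or estimated autoregressions.

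## 4 Illustrative examples

In the subsample design, $\Psi$ depends only on $\lambda$. We denote it by $\Psi_0(\lambda)$. The Monte Carlo study of BKR uses logistic errors, either observed or driving an AR(1) process, and the variance
$$v(r)=-2.7+1.5\exp(1+r)+0.2\sin(5\pi r)+\alpha1_{\{r>1/2\}},\qquad\alpha=1,\dots,5.\tag{1}$$

**Proposition 4.** *(a) We have $\Psi_0(\lambda)\le1.25$ for $1<\lambda\le6$. Moreover $\Psi_0(\lambda)\to(2\pi)^{-1/2}$ as $\lambda\downarrow1$, and $\Psi_0(\lambda)\to\infty$ as $\lambda\uparrow\lambda_1$.*

*(b) For each variance in (1), AIC has $D>0$ and $\Psi\le1.29$.*

Hence, when $\bar p_n\ge p_n^*$, the 5% test misses a sixfold jump of the variance with probability tending to one. The same holds for all the alternatives (1).

The condition $\bar p_n\ge p_n^*$ is mild at macroeconomic sample sizes. In the subsample design $p_n^*<\sqrt{n/(\pi\kappa)}$. With Gaussian errors and $n\le600$, a maximal order of 10 therefore exceeds $p_n^*$ whatever the size of the break.

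## Proofs

We use the Euclidean inner product on $\mathbb R^n$, and identify a polynomial in $t$ with its vector of values. Let $\Pi=\Pi_p$ be the orthogonal projection on polynomials of degree at most $p$. Put
$$f=\Pi v,\qquad\rho=v-f,\qquad t^*=\min(t,n+1-t),\qquad y_t=(2t-n-1)/n.$$
The *bulk* is the set of real $t$ with $\tau/2\le t/n\le(1+\tau)/2$. We write $\Delta a_t=a_{t+1}-a_t$.

Let $\varphi_j$ be the orthogonal polynomials on $\{1,\dots,n\}$, normalized by $\|\varphi_j\|^2=n$. We use the following classical facts (Szegő (1975), §2.8; Koekoek et al. (2010), §9.5). We have
$$\varphi_j(t)=\sqrt{2j+1}\,\prod_{i\le j}(1-i^2/n^2)^{-1/2}\,T_j(y_t),$$
where $T_0=1$, $T_1=y$ and
$$(j+1)T_{j+1}=(2j+1)yT_j-j(1-j^2/n^2)T_{j-1}.\tag{2}$$
The corresponding Jacobi matrix has zero diagonal and off-diagonal entries $b_j=j(1-j^2/n^2)^{1/2}(4j^2-1)^{-1/2}$. The difference equation, in summed form, is
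$$j(j+1)\sum_{t\le k}\varphi_j(t)=-k(n-k)\Delta\varphi_j(k).\tag{3}$$

Weighted estimates like the next one go back to Sharapudinov (1992). We include a short proof.

**Lemma 1.** *Let $p=O(\sqrt n)$, $1\le j\le p+1$ and $\omega_t=(\sqrt{t^*/n}+1/p)^{-1/2}$. For all dates $t$ and $k$,*
$$|\varphi_j(t)|\le M\omega_t,\qquad\Big|\sum_{t\le k}\varphi_j(t)\Big|\le Mn/j.$$
*In the bulk, $|\varphi_j^{(i)}(t)|\le M(j/n)^i$ for each fixed $i$, and with $y_t=\cos\theta$,*
$$\varphi_j(t)=\frac{2}{\sqrt{\pi\sin\theta}}\cos\big((j+\tfrac12)\theta-\tfrac\pi4\big)+O(1/j).\tag{4}$$

**Proof of Lemma 1.** Let $P_j$ and $Q_j$ be the Legendre functions of the first and second kind. For $j\ge1$, both are bounded at $\cos\theta$ by $M(j\sin\theta)^{-1/2}$ (Gradshteyn and Ryzhik (2007), 8.724). Variation of constants in (2) gives
$$T_j=P_j+\sum_{i=1}^{j-1}(P_jQ_i-Q_jP_i)\frac{i^3}{n^2}T_{i-1}.\tag{5}$$
Thus $A_j=\sqrt{(j+1)\sin\theta}\,|T_j(\cos\theta)|$ satisfies
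$$A_j\le M+\frac{M}{n^2\sin\theta}\sum_{i<j}i^2A_{i-1}.$$
Since $j^4/n^2\le M$, Gronwall's inequality gives $A_j\le M$ when $\sin\theta\ge1/j$. Chebyshev's bound on the growth of a polynomial outside an interval then gives $|T_j|\le M$ on $[-1,1]$. This proves the first bound.

It follows that $\sin\theta\,\varphi_j$ is a bounded trigonometric polynomial of degree $j+1$ in $\theta$. Bernstein's inequality gives $(1-y^2)|d\varphi_j/dy|\le Mj$, and (3) yields the second bound. Bernstein's inequality on an interval slightly larger than the bulk gives the derivative bounds.

Finally, in the bulk (5) gives $\sqrt j\,|T_j-P_j|\le Mj^3/n^2\le M/j$. So (4) follows from Laplace's formula for $P_j$ (Szegő (1975), Theorem 8.21.2). $\square$

The Christoffel–Darboux formula reads
$$\Pi(s,t)=b_{p+1}\frac{\varphi_{p+1}(s)\varphi_p(t)-\varphi_p(s)\varphi_{p+1}(t)}{2(s-t)}.\tag{6}$$
For $p=O(\sqrt n)$ we therefore have
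$$\sum_t\omega_t^2\le Mn,\qquad\Pi(t,t)\le\frac{Mp\,\omega_t^2}{n}\le\frac{M}{\sqrt{t^*}},\qquad|\Pi(s,t)|\le\frac{M\omega_s\omega_t}{|s-t|}.\tag{7}$$

**Lemma 2.** *Let $p\to\infty$, $p=O(\sqrt n)$, $w\sim ns_\tau/p$ and $\mathcal W_K=\{t:|t-k_n|\le Kw\}$.*

*(a) For every vector $a$, $\|(I-\Pi)a\|\le M\sqrt w\sum_t|\Delta a_t|$.*

*(b) We have $|\rho_t|\le M\omega_t\{(1+|t-k_n|/w)^{-1}+p^{-1}\log p\}$. Hence*
$$\max_{t\notin\mathcal W_K}|\rho_t|\le M/K+o(1),\qquad\sum_{t\notin\mathcal W_K}\rho_t^2\le Mw/K+o(w).$$

*(c) The functions $z\mapsto f(k_n+wz)$ converge to $F$ locally uniformly, with all derivatives. Moreover $\|\rho\|^2\sim\delta^2w/\pi$.*

*(d) Uniformly over intervals $\mathcal I$ disjoint from $\mathcal W_K$, with $K$ large,*
$$\Big|\sum_{t\in \mathcal I}\rho_t/f_t\Big|\le MwK^{-1/4}+o(w).$$

**Proof of Lemma 2.** Let $\chi_k(t)=1_{\{t>k\}}$ and $r_k=(I-\Pi)\chi_k$.

(a) By (3), the $\varphi_j$ diagonalize the form $\sum_tt(n-t)(\Delta a_t)^2$ with eigenvalues $j(j+1)$. Hence $\|(I-\Pi)a\|\le(n/p)\|\Delta a\|$. Approximating $\chi_k$ by a linear ramp of width $w$ gives $\|r_k\|\le M\sqrt w$. Now use $(I-\Pi)a=\sum_k\Delta a_k\,r_k$.

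(b) Up to sign, $r_k(t)$ is the sum of $\Pi(t,s)$ over the dates $s$ on the side of $k$ opposite to $t$. By (6), Lemma 1 and Abel summation, the terms with $|s-t|\ge d$ contribute at most $M\omega_tw/d$. The terms with $|s-t|\le w$ contribute at most $M\sqrt{w\Pi(t,t)}\le M\omega_t$. Thus
$$|r_k(t)|\le\frac{M\omega_t}{1+|t-k|/w},\qquad|\rho_t-\delta r_{k_n}(t)|\le\frac Mn\sum_k|r_k(t)|\le\frac{M\omega_t\log p}{p}.\tag{8}$$
The two consequences follow from (7), because $\omega_t\le M$ in the bulk and $\omega_t\le\sqrt p$ everywhere.

(c) Take $t=k_n+wz$ and $s=k_n+wz'$. The corresponding angles satisfy $p|\theta-\theta'|\to|z-z'|$ and $\sin\theta\to2s_\tau$. Summing products of (4) gives, locally uniformly,
$$w\Pi(s,t)\to\frac{\sin(z-z')}{\pi(z-z')}.$$
By (8), the dates $s>k_n+Kw$ contribute $O(1/K)$ to $\Pi\chi_{k_n}(t)$. Hence $\Pi\chi_{k_n}(t)\to\frac12+\mathrm{Si}(z)/\pi$, and (8) gives $f(t)\to F(z)$.

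Since $v$ has bounded variation, Lemma 1 gives $\langle v,\varphi_j\rangle/n=O(1/j)$. So $|f^{(i)}|\le Mw^{-i}$ in the bulk for each $i\ge1$, and the derivatives converge by the Arzelà–Ascoli theorem. The last claim follows from (b) and from Plancherel's identity, which gives $\int_0^\infty e^2=1/(2\pi)$.

(d) We have $\sum_{t>k}\rho_t=\langle r_k,\rho\rangle$. For $|k-k_n|\ge Kw-1$, split this inner product according to $\mathcal W_{\sqrt K}$. The part inside is at most $Mw/\sqrt K$, by (8). The part outside is at most $MwK^{-1/4}+o(w)$, by (a) and (b). Now write $\rho/f=\rho/v+\rho^2/(vf)$. Apply Abel summation to the first term and (b) to the second. $\square$

We next record bounds on the noise. Write $X\prec a$ if $P(|X|>n^\eta a)=O(n^{-C})$ for all $\eta,C>0$, uniformly in the indices involved. Such bounds hold simultaneously over polynomially many indices.

Put $\xi_t=\hat u_t^2-v_t=\xi^0_t+g_t$, where $\xi_t^0=v_t(\epsilon_t^2-1)$. If $\vartheta$ is the estimation error and $X_t=(x_{t-1},\dots,x_{t-m})'$, then
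$$g_t=-2\vartheta'X_tu_t+(\vartheta'X_t)^2.$$
We may assume that $\|\vartheta\|\le n^{-1/2}\log n$. Burkholder's inequality for the first term and Cauchy–Schwarz for the second give $\langle a,g\rangle\prec n^{-1/2}\|a\|$ for deterministic $a$. In particular $\|g\|\prec1$.

The inequalities of Whittle (1960) bound each $L^r$ norm of $\langle a,\xi^0\rangle$ by $M\|a\|$. They bound that of a centered quadratic form in $\xi^0$ by $M$ times the Hilbert–Schmidt norm of its matrix. Since $\|g\|\prec1$, we obtain for deterministic $a$ and $A$
$$\langle a,\xi\rangle\prec\|a\|,\qquad\xi'A\xi-\mathrm{tr}(A\Sigma)\prec\|A\|_{HS},\qquad\Sigma=\mathrm{diag}(\kappa v_t^2).\tag{9}$$

**Proof of Proposition 1.** Let $R_p=\|(I-\Pi_p)v\|^2$. This sequence is nonincreasing, so Lemma 2(c) at $p=[\sqrt n]$ shows that $R_p+p\ge\sqrt n/M$ for all $p$. By (9), uniformly in $p$,
$$RSS_p=\|\xi\|^2+R_p+2\langle\rho,\xi\rangle-\|\Pi_p\xi\|^2=\|\xi\|^2+R_p-\mathrm{tr}(\Pi_p\Sigma)+o_p(R_p+p).$$

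Consider the probability measure with mass $\varphi_j(t)^2/n$ at $y_t$. Its moments are diagonal entries of powers of the Jacobi matrix. If $j\to\infty$ and $j/n\to0$, then $b_j\to1/2$, so this measure converges to the arcsine law. Hence, for $p\to\infty$ with $p\le\bar p_n$,
$$\mathrm{tr}(\Pi_p\Sigma)=\kappa p\int_0^1\frac{v^2(r)\,dr}{\pi\sqrt{r(1-r)}}+o(p).$$

Also $\|\xi\|^2/n\overset{p}{\to}\sigma^2:=\kappa\int_0^1 v^2$. Fix a small $\eta>0$. Uniformly in $\eta p_n\le p\le\bar p_n$,
$$C(p):=\sigma^2\big(IC(p)-n\log\|\xi\|^2\big)=(R_p+\kappa Dp)(1+o_p(1)).$$
Put $R=n\delta^2s_\tau/(\pi p_n)$ and $y=p/p_n$. For $\eta\le y\le1/\eta$, Lemma 2(c) gives
$$C(p)/R=1/y+y\,(p_n/p_n^*)^2+o_p(1).$$
On the admissible range $y\le\bar p_n/p_n$, the main term has a uniformly well separated minimum at $y=1$, of value at most 2.

Orders with $y>1/\eta$ are admissible only if $p_n=p_n^*$, and then $C(p)/R\ge1/\eta-o_p(1)$. For $y<\eta$, the monotonicity of $RSS_p$ and the bound $\ell p_n\le MR$ give $C(p)/R\ge1/\eta-M\eta-o_p(1)$. Both ranges are therefore excluded with high probability. $\square$

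From now on $w=w_n$, so that $w\ge\sqrt n/M$ and $w=o(n)$. By Proposition 1, there are deterministic integers $p_-\le p_+\le\bar p_n$ such that $p_\pm/p_n\to1$ and $\hat p\in J=[p_-,p_+]$ with high probability. Lemma 2 holds uniformly over $p\in J$.

In the next two lemmas, $\hat v$ and $Z_t$ are computed with the order $p$. Thus $\hat v=f+\zeta$, where $\zeta=\Pi_p\xi$. The first lemma deals with the ends of the sample, where $\hat v$ need not be consistent.

**Lemma 3.** *The maximum of $1/|\hat v_t|$ over $p\in J$ and $t^*\le n^{1/3}$ is $O_p(1)$.*

**Proof of Lemma 3.** At these dates $\rho_t=o(1)$ and $(\Pi g)_t=o_p(1)$ uniformly. It suffices to consider $v_t+\zeta^0_t(p)$, where $\zeta^0(p)=\Pi_p\xi^0$. By Lemma 1,
$$E|\zeta^0_t(p')-\zeta^0_t(p)|^6\le M\big(|p'-p|/\sqrt{nt^*}\big)^3.$$
We apply Theorem 12.2 of Billingsley (1968). It states that partial sums with $E|V_j-V_i|^6\le(a|j-i|)^3$ satisfy $P(\max_{j\le k}|V_j|>x)\le M(ak)^3/x^6$.

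First, it gives $P(\max_{p\le p_+}|\zeta^0_t(p)|>v_t/2)\le M(t^*)^{-3/2}$. So all dates with $t^*>T$ are controlled outside an event of probability $MT^{-1/2}$. Second, since $p_+-p_-=o(\sqrt n)$, it gives $\max_{p\in J}|\zeta^0_t(p)-\zeta^0_t(p_-)|=o_p(1)$ at each of the remaining $2T$ dates.

It remains to bound $P(|v_t+\zeta^0_t(p_-)|\le x)$ for small $x$. If $\Pi_{p_-}(t,t)\le\sqrt x$, Chebyshev's inequality gives the bound $M\sqrt x$. Otherwise, conditioning on all errors except $\epsilon_t$ gives the bound $\sup_yP(|\epsilon_1^2-y|\le M\sqrt x)$. Both tend to zero with $x$. $\square$

**Lemma 4.** *Fix $\eta>0$. Uniformly over $p\in J$ and over intervals $\mathcal I$ on which $|f_t|\ge\eta$,*
$$\sum_{t\in \mathcal I}(Z_t-1)=\sum_{t\in \mathcal I}\frac{\rho_t}{f_t}+o_p(w),\qquad\sum_{t:\,|f_t|\ge\eta}(Z_t-\epsilon_t^2)^2=o_p(n).$$

**Proof of Lemma 4.** By Lemma 3, the dates with $t^*\le n^{1/3}$ contribute $O_p(n^{1/3})$ to each sum, and we discard them. At the other dates, (7) and (9) give $\zeta_t\prec(t^*)^{-1/4}\le n^{-1/12}$. The second claim follows from Lemma 2(b), since $\mathcal W_K$ has $o(n)$ elements and
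$$|Z_t-\epsilon_t^2|\le M\big(\epsilon_t^2|\zeta_t-\rho_t|+|g_t|\big).$$

For the first claim, expand $Z-1=(\rho+\xi-\zeta)/(f+\zeta)$ as
$$Z-1-\frac\rho f=\frac{\xi-\zeta}{f}-\frac{(\xi-\zeta)\zeta}{v^2}+\frac{\xi\zeta^2}{f^3}+O\big((1+|\xi|)(|\zeta|^3+|\rho\zeta|)\big).$$
We show that each of the four terms has a sum over $\mathcal I$ that is $\prec\sqrt w$.

*The linear term.* Its sum is $\langle\xi,(I-\Pi)(1_{\mathcal I}/f)\rangle$. Since $1/f=1/v+\rho/(vf)$, Lemma 2(a) and (c) give $\|(I-\Pi)(1_{\mathcal I}/f)\|\le M\sqrt w$. Now use (9).

*The quadratic term.* Its sum is $\xi'A\xi$, with $A=(I-\Pi)\,\mathrm{diag}(1_{\mathcal I}/v^2)\,\Pi$ and $\|A\|_{HS}\le M\sqrt p$. Because $A=(I-\Pi)A\Pi$, we have
$$|\mathrm{tr}(A\Sigma)|\le\|A\|_{HS}\,\|\Pi\Sigma-\Sigma\Pi\|_{HS}.$$
By B2 and (7),
$$\|\Pi\Sigma-\Sigma\Pi\|_{HS}^2\le\frac{M}{n^2}\sum_{s,t}\omega_s^2\omega_t^2+M\sum_{s\le k_n<t}\frac{\omega_s^2\omega_t^2}{(t-s)^2}\le M\log n.$$
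So $\xi'A\xi\prec\sqrt p\le M\sqrt w$.

*The cubic term.* As $\zeta^2$ is a polynomial of degree at most $2p$, its sum equals $\langle\Pi_{2p}(1_{\mathcal I}\xi/f^3),\zeta^2\rangle$. By (9), the first vector has norm $\prec\sqrt p$. The second has norm $\prec(\sum_t1/t^*)^{1/2}\prec1$.

*The remainder.* By (7) and Lemma 2(b), its sum is
$$\prec\sum_t(t^*)^{-3/4}+w^{-1/2}\sum_t\omega_t|\rho_t|\le M\big(n^{1/4}+\sqrt w\log n\big).\qquad\square$$

**Proof of Proposition 2.** Since $F>0$, Lemma 2 shows that $f$ is bounded away from zero. Lemma 4 and Lemma 2(c) and (d) give, uniformly in $k$,
$$\sum_{t\le k}(Z_t-\bar Z)=w\Big\{H\Big(\frac{k-k_n}{w}\Big)-\frac knH(\infty)\Big\}+o_p(w).$$
On $\mathcal W_K$ we have $k/n\to\tau$. To the left and right of $\mathcal W_K$, the term in braces is bounded in absolute value by $\tau|H(\infty)|$ and $(1-\tau)|H(\infty)|$ respectively, up to an error that vanishes as $K\to\infty$. These are the limits of $|H(z)-\tau H(\infty)|$ at $-\infty$ and $+\infty$. Hence the numerator of $S_n$ is $w(\Theta+o_p(1))$. By Lemma 4, the squared denominator is $\kappa n+o_p(n)$. Substituting $p_n=p_n^*$ gives $\Psi$. $\square$

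We now work under the assumptions of Proposition 3, and write $Y_t=u_t^2$. We may redefine $\hat p$ as the smallest minimizer of $IC$ over $J$.

By Lemma 1 and (9), $\zeta^{(i)}(t)\prec w^{-1/2-i}$ at the integers of the bulk. This extends to real $t$, since $|\zeta^{(i+1)}|\le M\|\zeta\|w^{-3/2-i}$ and $\|\zeta\|\prec\sqrt p$. So $\hat v(k_n+wz)\to F(z)$ in probability, locally uniformly with two derivatives. With high probability, $\hat v$ therefore has a simple real zero $\hat t_i=k_n+w(z_i+o_p(1))$ for each $i$.

For real $y$, define the errors seen from $y$ by
$$\mathcal E(y)=\big(y-[y],\ (\epsilon^2_{[y]+k})_{|k|\le n^{1/16}}\big).$$
Let $\mathcal E^0$ be a vector of the same form with independent coordinates, the first uniform on $(0,1)$ and the others distributed as $\epsilon_1^2$.

**Lemma 5.** *For measurable functions $\Phi_1,\dots,\Phi_N$ bounded by one, which may depend on $n$,*
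$$E\prod_i\Phi_i(\mathcal E(\hat t_i))-\prod_iE\,\Phi_i(\mathcal E^0)\to0.$$

**Proof of Lemma 5.** Let $L=[n^{1/8}]$. Choose a deterministic set $\mathcal N$ of $o(w)$ dates in the bulk that, with high probability, contains all dates within $2L$ of the $\hat t_i$. For $h\in[0,L]^N$ we construct data $Y^h$ that have almost the law of $Y$, agree with $Y$ on $\mathcal N$, give the same $\hat p$, and have their zeros moved by about $h$.

*Step 1: a smooth component.* We use the classical splitting device (see Nummelin (1978)). The density of $\epsilon_t^2$ is bounded below on some interval. So we may generate it with i.i.d. Bernoulli variables $B_t$ of mean $\gamma>0$, in such a way that
$$\epsilon_t^2=c_0+c_1\sigma_t+\upsilon_t\quad\text{when }B_t=1.$$
Here $c_1>0$, $\sigma_t$ is a symmetric sign, and $\upsilon_t$ is an independent centered variable with a compactly supported density of finite Fisher information.

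Let $G=\{t\notin\mathcal N:B_t=1\}$. Let $\mathcal F$ be generated by $G$, the signs on $G$ and the $Y_t$ off $G$. Given $\mathcal F$, the vector $(Y_t)_{t\in G}$ has a product density $\Lambda$. Its scores are independent and centered with bounded variances. Hence
$$\int|\partial_a\Lambda|\le M\|a\|\quad\text{for every vector }a\text{ supported on }G.\tag{10}$$

*Step 2: directions that move the zeros.* Put $t_i=[k_n+wz_i]$ and $K_i=\Pi_{p_-}(\cdot,t_i)$. The Gram matrix of the $\sqrt wK_i$ tends to the matrix with entries $\sin(z_i-z_j)/(\pi(z_i-z_j))$, which is positive definite. Also $|K_i(t)|\le M/w$ for all $t$, by (7).

Let $Q$ be the orthogonal projection on the span of the $K_i$ and of the $\varphi_j$ with $p_-<j\le p_+$. These two families are mutually orthogonal. The first contributes at most $M/w$ to $Q(t,t)$, and $N$ to the trace. The second contributes at most $M(p_+-p_-)/\sqrt{nt^*}$ to $Q(t,t)$. Hence
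$$\sum_tQ(t,t)^3\to0,\qquad\sum_{t\in\mathcal N}Q(t,t)\to0.$$

With $B=\mathrm{diag}(B_t-\gamma)$, expanding the trace and pairing the indices gives
$$E\,\mathrm{tr}(QBQ)^4\le3\sum_{s,t}Q(s,s)Q(t,t)Q(s,t)^2\le3\sum_tQ(t,t)^3\to0.$$
So $Q\,\mathrm{diag}(1_G)\,Q\ge(\gamma/2)Q$ with high probability. On this event, every $a$ in the range of $Q$ can be written as $Qd$, with $d$ supported on $G$ and $\|d\|\le M\|a\|$.

We can thus choose vectors $d_1,\dots,d_N$, supported on $G$ and depending only on $G$, such that
$$\|d_i\|\le\frac M{\sqrt w},\qquad\langle d_i,K_j\rangle=-\frac{F'(z_i)}{w}1_{\{i=j\}},\qquad(\Pi_{p_+}-\Pi_{p_-})d_i=0.$$
The polynomial $q_i=\Pi_pd_i$ is the same for all $p\in J$, and $q_i(t_j)=\langle d_i,K_j\rangle$. By Lemma 1, $|q_i^{(r)}|\le Mw^{-1-r}$ in the bulk for each $r\ge0$.

*Step 3: a direction that restores the criterion.* Let $\mathcal V$ be the space of vectors supported on $G$ that are orthogonal to the $d_i$ and to the polynomials of degree at most $p_+$. With high probability $\dim\mathcal V\ge n/M$.

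On $G$ we have $E(Y_t|\mathcal F)=v_t(c_0+c_1\sigma_t)$. Given $G$, the squared norm of the projection of this vector on $\mathcal V$ has mean at least $n/M$ and variance $O(n)$. Let $d_0$ be this projection scaled to unit norm. Then $A=\langle Y,d_0\rangle$ has bounded variance given $\mathcal F$. So $A\ge c\sqrt n$ with high probability, for some constant $c>0$.

For $h\in[0,L]^N$ put $d=\sum_{i\ge1}h_id_i$, so that $\|d\|\le Mn^{-1/8}$. Define
$$\Gamma=\|(I-\Pi_{p_+})(Y+d)\|^2-\|(I-\Pi_{p_+})Y\|^2 .$$
Then $\Gamma=O_p(n^{3/8})$ uniformly in $h$. It depends on $Y$ only through $Y-Ad_0$.

Let $T(a)=\sqrt{a^2-\Gamma}$ for $a\ge c\sqrt n$, continued with slope one to the left. If $|\Gamma|>n^{2/5}$, let $T$ be the identity instead. Define
$$Y^h=Y+(T(A)-A)d_0+d,$$
with $Y^h=Y$ if the construction of the directions fails.

*Step 4: the law is almost unchanged.* Given $\mathcal F$ and $Y-Ad_0$, the variable $A$ has a density $\psi$, and $E\int|\psi'|\le M$ by (10). Both $|T(a)-a|$ and $|T'(a)-1|$ are at most $Mn^{-1/10}$. Applying $T$ therefore changes $\psi$ in $L^1$ by at most $Mn^{-1/10}(1+\int|\psi'|)$. By (10), the translation by $d$ changes the law by at most $M\|d\|$. So the total variation distance between the laws of $Y^h$ and $Y$ tends to zero, uniformly in $h$.

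*Step 5: averaging.* With high probability the following holds for all $h$. The vectors $Y^h$ and $Y$ have the same $RSS_{p_+}$, because $T(A)^2-A^2=-\Gamma$. They also have the same coefficients on $\varphi_j$ for $p_-<j\le p_+$. So they give the same criterion on $J$, and the same $\hat p$.

The fit for $Y^h$ is then $\hat v+\sum_ih_iq_i$. By the implicit function theorem, its vector of zeros $\hat t(h)$ has Jacobian matrix $I+o_p(1)$, uniformly on $[0,L]^N$.

Now take $h$ uniform on this cube and independent of everything else. Given all other variables, a change of variables shows that the laws of $\hat t(h)$ and $\hat t+h$ are at total variation distance $o_p(1)$. Since $Y^h=Y$ on $\mathcal N$, Step 4 gives
$$E\prod_i\Phi_i(\mathcal E(\hat t_i))=E\prod_i\frac1L\int_0^L\Phi_i(\mathcal E(\hat t_i+y))\,dy+o(1).$$
For a fixed integer $k$, the quantity $L^{-1}\int_0^L\Phi_i(\mathcal E(k+y))\,dy$ is an average of $L$ bounded variables. They have mean $E\Phi_i(\mathcal E^0)$ and dependence range at most $2n^{1/16}$. Hoeffding's inequality on independent subsequences and a union bound show that these averages are within $o_p(1)$ of their mean, uniformly in $k$. Rounding $\hat t_i$ to an integer costs $O(1/L)$, and the lemma follows. $\square$

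**Proof of Proposition 3.** Fix a small $\eta>0$, and let $V_i=\{t:|t-\hat t_i|\le\eta w\}$. With high probability these sets are disjoint and $|f|$ is bounded away from zero outside them. By Lemmas 2 and 4, the dates outside them contribute $O_p(w)$ to every partial sum of $Z_t-1$. They contribute $\kappa n+o_p(n)$ to $\sum_t(Z_t-1)^2$.

On $V_i$, a Taylor expansion of $\hat v$ at its zero gives
$$Z_t=\epsilon_t^2\Big(\frac{w\hat\beta_i}{t-\hat t_i}+O(1)\Big),\qquad|\hat\beta_i|\overset{p}{\to}\beta_i.\tag{11}$$
Put $W_{i,n}=\sum_{t\in V_i}\epsilon_t^4/(t-\hat t_i)^2$. We claim that
$$(W_{i,n})_{i\le N}\Rightarrow(W_i)_{i\le N},\qquad\max_k\Big|\sum_{t\in V_i,\,t\le k}\frac{\epsilon_t^2-1}{t-\hat t_i}\Big|=O_p(1),\qquad\frac1{\mathrm{dist}(\hat t_i,\mathbb Z)}=O_p(1).$$

To see this, consider first the dates at distance more than $n^{1/16}$ from $[\hat t_i]$. They contribute $\prec n^{-1/16}$ to $W_{i,n}$. In the second sum, replacing $\hat t_i$ by $[\hat t_i]$ at these dates causes an error of the same order. Their contribution is then $\prec n^{-1/32}$, by Whittle's inequality and a union bound over $[\hat t_i]$ and the endpoints of the sum.

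The contributions of the remaining dates are functions of $\mathcal E(\hat t_i)$. Lemma 5 lets us replace these vectors by independent copies of $\mathcal E^0$. The claim follows, because the series $W_i$ and both tails of $\sum_k(\epsilon_{i,k}^2-1)/(k-U_i)$ converge almost surely.

Summing the harmonic series, we obtain uniformly in $k\in V_i$
$$\sum_{t\in V_i,\,t\le k}(Z_t-1)=-w\hat\beta_i\log\frac{w}{1+|k-\hat t_i|}+O_p(w).$$
In particular $\sum_{t\le n}(Z_t-1)=O_p(w)$, and the numerator of $S_n$ is
$$w\log w\,\big(\max_i\beta_i+o_p(1)\big).$$
By (11) and the bound $n\le Mw^2$, the squared denominator is
$$\kappa n+w^2\sum_i\beta_i^2W_{i,n}+o_p(w^2).$$
The proposition follows. $\square$

**Proof of Proposition 4.** By scaling and time reversal, we may take $v_-=1$ and $v_+=\lambda=1+\delta$. Then
$$\Psi_0=\frac{\sqrt\pi}{4}\sqrt{1+\lambda^2}\;\frac{2\Theta}{\delta},\qquad2\Theta=\sup_z|2H(z)-H(\infty)|.$$

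For $z\ge0$, let
$$e_1(z)=\int_z^\infty e=\frac{\cos z}{\pi}-z\,e(z)=\frac1\pi\int_1^\infty\frac{\cos zy}{y^2}\,dy.$$
The last form gives $|e_1(z)|\le\min(1,2/z)/\pi$. The zeros of $e$ in $(0,10)$ are $z_0\approx1.9264$, $4.8938$ and $7.9727$. At these points $e_1\approx-0.1108$, $0.0574$ and $-0.0377$.

Thus $e_1$ has its minimum at $z_0$, this minimum exceeds $-0.111$, and $e_1\le0.07$ on $[z_0,\infty)$. We also have $-0.09\le e\le1/2$ on $[0,\infty)$, and
$$0.429\le\int_0^{z_0}e\le0.43,\qquad\int_{z_0}^\infty e^2=\frac{\mathrm{Si}(2z_0)-\pi/2}{\pi^2}\le0.022.$$

Put $I_1=H(-z_0)$, $I_2=H(-z_0)-H(0)$ and $I_3=H(\infty)-H(0)$. Suppose that $\lambda\le6$. For $z\ge0$,
$$H(-z)=-\delta e_1(z)+\delta^2\int_z^\infty\frac{e^2}{1+\delta e}.\tag{12}$$
Hence $-0.07\delta\le H\le I_1$ on $(-\infty,-z_0]$, and
$$0\le I_1\le\delta A_1,\qquad A_1=0.111+\frac{0.022\,\delta}{1-0.09\,\delta}.$$

On $[-z_0,0]$ the function $H$ decreases. The bound $e\le1/2$ and Jensen's inequality give
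$$\frac{0.84\,\delta}{1+\lambda}\le I_2\le\delta A_2,\qquad A_2=\frac{0.43}{1+0.22\,\delta}.$$

For $z>0$ we have $H'=\delta e/\lambda+\delta^2e^2/(\lambda(\lambda-\delta e))$. Therefore
$$H(0)\le H(z)\le H(\infty)+\frac{0.111\,\delta}{\lambda},\qquad\frac{\delta}{\pi\lambda}\le I_3\le\frac{2\delta}{\pi(1+\lambda)}.$$
In particular $I_2-I_3\ge0.1\,\delta/\lambda$. Since $H(\infty)=I_1-I_2+I_3$, these bounds yield
$$2\Theta\le\max\{I_1+I_2-I_3,\ I_1+0.14\,\delta,\ I_2+I_3\}.$$

With $r_\lambda=\sqrt{1+\lambda^2}$, we conclude that
$$\Psi_0\le\frac{\sqrt\pi}{4}\max\Big\{r_\lambda(A_1+A_2)-\frac1\pi,\ \ r_\lambda(A_1+0.14),\ \ r_\lambda\Big(A_2+\frac{2}{\pi(1+\lambda)}\Big)\Big\}.$$
The functions $A_1$, $r_\lambda A_2$ and $r_\lambda/(1+\lambda)$ increase with $\lambda$, so the right-hand side does too. It is below 1.25 at $\lambda=6$, and below 0.58 at $\lambda=2.2$.

As $\delta\to0$, $H(z)/\delta\to-e_1(|z|)$ uniformly, so $\Theta/\delta\to1/\pi$. As $\lambda\uparrow\lambda_1$, the function $1+\delta e$ acquires a double zero at $\pi$. Then (12) gives $2\Theta\ge I_1+I_2-I_3\to\infty$. This proves (a).

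For (1), we have $4.22\le v_-\le4.23$ and $\lambda\le2.2$. On the left half of $[0,1]$, $v$ is at most $4.23$ and has mean at least $2.6$. On the right half, it is at most $8.6+\alpha$ and has mean at least $6+\alpha$. With $C_\alpha=4.23^2+(8.6+\alpha)^2$, we obtain for $\alpha=1,\dots,5$
$$0<2.6^2+(6+\alpha)^2-C_\alpha/2\le D\le C_\alpha\le2.45\,(v_-^2+v_+^2).$$
When $\tau=1/2$, the constant $\Theta$ depends only on $\lambda$. Hence
$$\Psi=\Psi_0(\lambda)\Big(\frac{2D}{v_-^2+v_+^2}\Big)^{1/2}\le0.58\sqrt{4.9}<1.29.\qquad\square$$

## References

Ben Hajria, R., Khardani, S. and Raïssi, H. (2017). Testing for breaks in variance structures with smooth changes. arXiv:1707.06904.

Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* 45, 1542–1578.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Crainiceanu, C. M. and Vogelsang, T. J. (2007). Nonmonotonic power for tests of a mean shift in a time series. *J. Stat. Comput. Simul.* 77, 457–476.

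Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press.

Habermann, K. (2021). A semicircle law and decorrelation phenomena for iterated Kolmogorov loops. *J. London Math. Soc.* 103, 558–586.

Inclán, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. *J. Amer. Statist. Assoc.* 89, 913–923.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer.

MacNeill, I. B. (1978). Properties of sequences of partial sums of polynomial regression residuals with applications to tests for change of regression at unknown times. *Ann. Statist.* 6, 422–433.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Sansó, A., Aragó, V. and Carrion-i-Silvestre, J. L. (2004). Testing for changes in the unconditional variance of financial time series. *Revista de Economía Financiera* 4, 32–53.

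Sharapudinov, I. I. (1992). Asymptotic properties and weighted estimates for Chebyshev–Hahn orthogonal polynomials. *Math. USSR-Sb.* 72, 387–401.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68, 45–54.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Ann. Statist.* 20, 1647–1657.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.
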